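\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}

\title{Sample Variance Decay at Finite Width: A Slepian Inequality for ReLU Networks and a Uniform Law up to Exponential Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an infinitely wide ReLU network, Kaiming initialization preserves the total variance of a preactivation while its variance over samples decays. We prove an exact form of this principle at every finite width. In a feedforward ReLU network with sign-symmetric, unshared weights, the outputs on any finite set of samples have the same marginals as those of a randomly masked linear network, and are more dependent in the supermodular order. For Gaussian multilayer perceptrons without biases, it follows that every added layer can only increase the expected class imbalance. We then use the inequality to find the width at which the infinite-width calculation becomes accurate. For Gaussian weights, zero biases and uniform width $n$, all distances between normalized activations of a set $T$ of unit inputs match their infinite-width values to additive error $\eta$ once $n\ge Cw(T)^2/\eta^3$, where $w(T)$ is the Gaussian width. For $d$-dimensional inputs, $n\ge Cd/\eta^2$ suffices. This holds with high probability in all layers up to depth $\exp(c\eta^2n/\log^7(1/\eta))$. The order $w(T)^2/\eta^3$ is optimal in the worst case over $T$.
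\end{abstract}

\section{Introduction}

The initialization of \citet{he} keeps the total variance of preactivations constant across the layers of a ReLU network. \citet{luther} pointed out that this hides a change in where the variance comes from. With increasing depth, less of it is due to the samples and more is due to the draw of the network. They calculated this \emph{sample variance decay} at infinite width for inputs with independent coordinates, using the formalism of \citet{poole}. Finite widths, real data and other architectures were studied by simulation.

Two questions remain. Is there an exact principle behind the decay that survives at finite width? And how wide must a network be for the calculation to hold on a whole set of inputs? For two fixed inputs, finite-width effects were studied by \citet{daniely} and \citet{jakub}. For a single layer, there are uniform bounds in terms of the Gaussian width of the input set \citep{giryes,separation}. The uniform results for deep networks that we know of require the width to grow polynomially with the depth $L$ \citep{buchanan}. For example, \citet{bartlett} show that the output is nearly constant on the sphere in $\R^d$ using width at least $(Ld)^{20}$, and \citet{matzberger} prove stable recovery from a $d$-dimensional layer using width of order $dL^3\log L$. The obstacle is that the usual inequalities lose something in each layer, and the losses accumulate.

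The main goal of this paper is to give an inequality that loses nothing. Replace each ReLU by a linear unit that is switched on or off by a fair coin, with the same coin for all samples. For a single input this does not change the law of the output \citep{haninnica}. We show that for many inputs it can only reduce the dependence between their outputs (Theorem~\ref{thm:slepian}). For Gaussian vectors, such comparisons are supplied by Slepian's lemma. Ours needs only sign symmetry and unshared weights, and it allows arbitrary widths and skip connections. The key observation is that a neuron splits the samples into those with positive and negative preactivation, and a linear unit moves these two groups in the most opposed way that the marginals permit.

The inequality is then applied to Gaussian multilayer perceptrons (MLPs) of uniform width without biases. We prove that the infinite-width prediction holds to additive error $\eta$ for the normalized activations of all pairs in a set $T$ of unit inputs, once the width exceeds $Cw(T)^2/\eta^3$ (Theorem~\ref{thm:uniform}). The depth appears only as a factor in front of an exponentially small failure probability. The predicted sample standard deviation is then accurate for every distribution on $T$, including distributions chosen after seeing the weights. We also show that the power $\eta^{-3}$ cannot be improved (Theorem~\ref{thm:lower}).

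\section{Background and Definitions}

Except where stated otherwise, the network has inputs in $\R^d$, uniform width $n$ and zero biases:
\begin{equation}
F_0(x)=x,\qquad F_l(x)=f\big(W^lF_{l-1}(x)\big),\qquad W^l_{ij}\stackrel{iid}{\sim}\mathcal N(0,2/n).
\label{eq:net}
\end{equation}
Here $f(t)=t_+=\max(t,0)$ acts coordinatewise, and $t_-=\max(-t,0)$. This is Kaiming initialization up to a constant factor in the first layer. The output after $m$ layers is $u(x)=g\cdot F_m(x)$, where $g$ is an independent standard Gaussian vector. We write $\hat y=y/|y|$ and $\hat F_l(x)=F_l(x)/|F_l(x)|$. The letters $c,C$ denote positive absolute constants that may change from line to line.

\subsection{Sample Variance at Infinite Width}

For unit vectors $x,y$, let $s^l(x,y)=|\hat F_l(x)-\hat F_l(y)|$. The sample variance of the normalized activations, summed over a layer, is half the average of $s^l(x,y)^2$ over two independent samples. At infinite width, one layer maps the cosine $\cos\theta$ and the distance $s=2\sin(\theta/2)$ to \citep{cho}
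\[
K(\cos\theta)=\cos\theta+\frac{\sin\theta-\theta\cos\theta}{\pi},\qquad h(s)=\sqrt{2-2K(1-s^2/2)}.
\]
The prediction for $s^l(x,y)$ is the iterate $h^l(|x-y|)$.

The function $K$ is convex, with $K(-1)=0$, $K(1)=1$ and $K'(\cos\theta)=1-\theta/\pi$. Also $\sin\theta-\theta\cos\theta\ge c\theta^3$ on $[0,\pi]$. Hence
\begin{equation}
s^2\max\Big(\frac12,\,1-\frac\theta\pi\Big)\le h(s)^2\le s^2(1-cs),\qquad 0\le \frac{sh'(s)}{h(s)}\le1,\qquad h^l(s)\le\min\Big(s,\frac{C}{l+1}\Big).
\label{eq:h}
\end{equation}
In particular, $h$ and $z\mapsto\log h(e^z)$ are both nondecreasing and $1$-Lipschitz.

\subsection{The Size of a Set of Samples}

The Gaussian width of a bounded set is $w(T)=\E\sup_{x\in T}g\cdot x$. For a metric $\rho$, Talagrand's functional is
\[
\gamma_2(T,\rho)=\inf\,\sup_{x\in T}\sum_{j\ge0}2^{j/2}\diam_\rho A_j(x).
\]
The infimum is over refining sequences of partitions, with one cell at level $0$ and at most $2^{2^j}$ cells at level $j$, and $A_j(x)$ is the cell containing $x$. For the Euclidean metric, $\gamma_2$ is within constant factors of $w(T)$ \citep{talagrand}. The quantity that governs deep networks is
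\[
\gamma_\eta(T)=\gamma_2(T,\rho_\eta),\qquad \rho_\eta(x,y)=\min\big(|x-y|^{1/2},\,|x-y|/\sqrt\eta\big).
\]
For a set $T$ of unit vectors in $\R^d$, the second term of the minimum gives the first bound below, and Dudley's entropy bound gives the other two:
\begin{equation}
\gamma_\eta(T)^2\le C\min\big(w(T)^2/\eta,\ d,\ \log|T|\big).
\label{eq:gamma}
\end{equation}
We will often normalize a set. The identity
\begin{equation}
|x-y|^2=(|x|-|y|)^2+|x||y|\,|\hat x-\hat y|^2
\label{eq:polar}
\end{equation}
shows that normalization is $1/a$-Lipschitz on vectors of norm at least $a$. By the Sudakov--Fernique inequality, it multiplies the Gaussian width of a set of such vectors by at most $1/a$.

\subsection{Standard Estimates}

We use Gaussian concentration and Bernstein's inequality as in \citet{vershynin}. Suppose that, given the past, each of $\alpha_1,\dots,\alpha_m$ is an average of $n$ independent centered variables with subexponential norm at most $\sigma_k$. Then with probability at least $1-2e^{-\tau}$,
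\begin{equation}
\max_{l\le m}\Big|\sum_{k\le l}\alpha_k\Big|\le C\Big(\frac\tau n\sum_k\sigma_k^2\Big)^{1/2}+\frac{C\tau}{n}\max_k\sigma_k .
\label{eq:bern}
\end{equation}
If $\sigma_k\le C$, the conditional mean of $\exp(cn\min(\alpha_k^2,1))$ is at most $2$. So with probability at least $1-e^{-\tau}-Cme^{-cn}$,
\begin{equation}
\max_k|\alpha_k|\le\tfrac1{10},\qquad \sum_k\alpha_k^2\le C(m+\tau)/n .
\label{eq:squares}
\end{equation}

The \emph{masked} network is the linear map $J_m=D^mW^m\cdots D^1W^1$, where the $D^l$ are diagonal with independent fair $0$--$1$ entries. Let $\chi^2=\frac2n\sum_{i\le n}\xi_ig_i^2$, with independent fair $\xi_i\in\{0,1\}$. For a fixed unit vector $x$, both $|F_l(x)|$ and $|J_lx|$ evolve as products $\chi_1\cdots\chi_l$ of independent copies of $\chi$. Likewise, $J_m^\top g$ has the law of $\chi_1\cdots\chi_m$ times an independent standard Gaussian vector. We have
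\begin{equation}
\E\chi^q\le e^{Cq^2/n}\quad(0\le q\le cn),\qquad \max_{l\le m}|\log(\chi_1\cdots\chi_l)|\le C\sqrt{\frac{m\tau}n}+\frac{C(m+\tau)}n .
\label{eq:chi}
\end{equation}
The second bound follows from \eqref{eq:bern} and \eqref{eq:squares}, and fails with probability at most $3e^{-\tau}+Cme^{-cn}$. Finally, by the Cauchy--Binet formula, a masked layer multiplies the expected Gram determinant of $j$ vectors by $n(n-1)\cdots(n-j+1)/n^j$. So for a fixed matrix $U$ with $j$ orthonormal columns,
\begin{equation}
\E\det(U^\top J_m^\top J_mU)\le e^{-mj(j-1)/(2n)} .
\label{eq:det}
\end{equation}

\section{ReLU Increases Dependence between Samples at Every Width}

A function $\Phi:\R^N\to\R$ is \emph{supermodular} if $\Phi(u\vee u')+\Phi(u\wedge u')\ge\Phi(u)+\Phi(u')$, and \emph{submodular} if $-\Phi$ is supermodular. For smooth $\Phi$, supermodularity means that $\partial_i\partial_j\Phi\ge0$ for $i\neq j$. For Gaussian vectors with equal marginals, larger covariances give larger expectations of all such functions \citep{muller}. This is the general form of Slepian's lemma.

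For the next theorem, a network is any finite directed acyclic graph whose nodes compute affine functions of the inputs and of earlier nodes. Some nodes, called neurons, then apply $t\mapsto t_+-\nu t_-$ with a fixed slope $\nu$. ReLU is the case $\nu=0$. The scalar output $u$ is an affine node. We call the initialization \emph{sign symmetric} if, for each neuron, the joint law of all parameters is unchanged by either of two operations: negating its incoming weights and bias, or negating its outgoing weights.

Independent symmetric parameters qualify. So do independent Haar orthogonal layers with a Gaussian readout, and residual blocks $x+W'f(Wx)$ with independent symmetric entries. To \emph{mask} a neuron is to replace its activation by $t\mapsto\xi t$, where $\xi$ is independent and uniform on $\{1,\nu\}$.

\begin{theorem}\label{thm:slepian}
Let $u$ be the output of a network with a sign-symmetric initialization. Order its neurons topologically, and let $\tilde u$ be the output after masking the last $k$ of them, for any $k$. For all inputs $x_1,\dots,x_N$ and every measurable supermodular $\Phi$ that is bounded above or below,
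\[
\E\,\Phi\big(u(x_1),\dots,u(x_N)\big)\ \ge\ \E\,\Phi\big(\tilde u(x_1),\dots,\tilde u(x_N)\big).
\]
Moreover, $u(x)$ and $\tilde u(x)$ have the same law for each $x$.
\end{theorem}

\begin{proof}
Mask the neurons one at a time, starting from the last. When a neuron is reached, all later nodes are affine. The vector of outputs is therefore $u_0\pm b\,(t_+-\nu t_-)$. Here $t\in\R^N$ lists the neuron's preactivations, $u_0$ is the output with the neuron deleted, and the scalar $\pm b$, with $b\ge0$, does not depend on the sample. Negating the incoming parameters changes only the sign of $t$. Negating the outgoing weights changes only the sign in front of $b$.

Condition on $u_0$, $b$ and the pair $\{t,-t\}$, and put
\[
\Gamma(a,a')=\Phi(u_0+at_++a't_-).
\]
The vectors $t_+$ and $t_-$ are nonnegative with disjoint supports, so $\Gamma$ is supermodular on $\R^2$. The conditional expectation of $\Phi$ is the average of $\Gamma$ over four points:
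\[
\text{before masking: }\ \pm(b,-\nu b),\ \pm(-\nu b,b);\qquad\quad
\text{after masking: }\ \pm(b,-b),\ \pm(\nu b,-\nu b).
\]
In both cases each coordinate runs through $\pm b,\pm\nu b$. After masking, the two coordinates are in opposite order. This pairing minimizes the average of a supermodular function \citep{lorentz}, because any other pairing can be turned into it by swaps that do not increase the average. This proves the inequality. Functions of one coordinate are both supermodular and submodular, which gives the last claim.
\end{proof}

For ReLU and smooth $\Phi$, the proof gives the exact effect of masking one neuron:
\begin{equation}
\text{before}-\text{after}=\frac14\Big(\int_0^b\!\!\int_{-b}^0+\int_{-b}^0\!\int_0^b\Big)\partial_a\partial_{a'}\Gamma\;da'\,da .
\label{eq:gap}
\end{equation}

The total variance depends only on the marginals, while the sample variance is submodular. The distinction drawn by \citet{luther} is thus the quadratic case of Theorem~\ref{thm:slepian}. Other choices of $\Phi$ give information that second moments cannot.

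\subsection{Class Imbalance and Robustness}

\begin{corollary}\label{cor:depth}
Consider a ReLU MLP with zero biases, arbitrary widths $n_1,n_2,\dots$, and independent centered Gaussian weights with a common variance in each layer. Let $u^L$ be a Gaussian readout of layer $L\ge0$.
\begin{enumerate}
\item[(a)] Let $P^L$ be the fraction of a fixed finite set of samples on which $u^L>0$. If $\varphi$ is convex on $[0,1]$ and $\varphi(0)=\varphi(1)$, then $\E\varphi(P^L)$ is nondecreasing in $L$. In particular, the expected entropy of the class proportions cannot increase, and the probability that all samples receive the same label cannot decrease.
\item[(b)] For every norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$, every input $x$, every $\varepsilon>0$ and every $L$,
\[
\P\big(u^L\text{ takes both signs on }\{y:\|y-x\|\le\varepsilon\}\big)\le\P\big(|g\cdot x|\le\varepsilon\|g\|_*\big).
\]
\end{enumerate}
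\end{corollary}

\begin{proof}
A convex function of a sum of nondecreasing functions of single coordinates is supermodular. Masking layer $L+1$ turns $u^{L+1}$, in law, into $u^L$ times an independent nonnegative scalar. If the scalar is positive, the labels are unchanged. If it vanishes, $\varphi$ takes its largest value $\varphi(0)$. This proves (a). For (b), take $\varphi$ to be the indicator of $\{0,1\}$, compare with $L=0$, and let the finite set increase to a dense subset of the ball.
\end{proof}

The right side of (b) is the corresponding probability for a random linear classifier. At infinite width, the bias toward unbalanced labels was studied by \citet{mingard} and \citet{francazi}, and robustness bounds were given by \citet{depalma}.

\subsection{The Gaussian Width Does Not Grow}

We now return to the network \eqref{eq:net}. For a finite set $X\ni y_0$ and numbers $\beta,H>0$, define
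\begin{equation}
V=H+\log\sum_{y\in X}e^{\beta(u(y)-u(y_0))}\ \ge\ H .
\label{eq:V}
\end{equation}
Let $\av{\cdot}$ denote the average over $X$ with weights $\pi_y\propto e^{\beta u(y)}$. If $1\le q\le H/2$, then $\psi(V)=V^q$ satisfies $0\le\psi''\le\psi'/2$. For $y\ne y'$, the mixed derivative of $\psi(V)$ in $u(y)$ and $u(y')$ is at most $\beta^2(\psi''-\psi')\pi_y\pi_{y'}$. So $V^q$ is submodular. Summing these derivatives shows that, when $at_++a't_-$ is added to $\beta u$,
\begin{equation}
-\partial_a\partial_{a'}V^q\ \ge\ \tfrac12\,qV^{q-1}\av{t_+}\av{t_-}.
\label{eq:mixed}
\end{equation}
Dividing $V^q$ by $\beta^q$ and letting $\beta\to\infty$ shows that $\big(\max_y (u(y)-u(y_0))\big)^q$ is submodular for every $q\ge1$.

\begin{lemma}\label{lem:size}
For every bounded $T$ and every $m$, we have $\E\,w(F_m(T))\le w(T)$. If $1\le p\le cn/m$, then with probability at least $1-e^{-p}$,
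\[
w(F_m(T))+\sqrt p\,\diam F_m(T)\le C\big(w(T)+\sqrt p\,\diam T\big).
\]
\end{lemma}

\begin{proof}
By monotone convergence we may take $T$ finite. Fix $y_0\in T$ and let $Z=\max_y(u(y)-u(y_0))$. Theorem~\ref{thm:slepian} gives
\[
\|Z\|_p\le\|\chi_1\cdots\chi_m\|_p\,\big\|\max_y g\cdot(y-y_0)\big\|_p .
\]
For $p=1$ the right side is at most $w(T)$. For $p\le cn/m$ it is at most $C(w(T)+\sqrt p\diam T)$, by \eqref{eq:chi} and Gaussian concentration. Given $F_m$, the mean of $Z$ is $w(F_m(T))$, and its $L^p$ norm is at least $c\sqrt p\diam F_m(T)$. Apply Markov's inequality.
\end{proof}

\section{The Infinite-Width Prediction Holds up to Exponential Depth}

\begin{theorem}\label{thm:uniform}
Consider the network \eqref{eq:net}. Let $T$ be a set of unit vectors, let $0<\eta\le1/2$, and suppose that $n\ge C\gamma_\eta(T)^2/\eta^2$. For every $L\ge 1$, with probability at least
\[
1-CL\exp\big(-c\eta^2n/\log^7(1/\eta)\big),
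\]
no $F_l(x)$ with $x\in T$ and $l\le L$ vanishes, and
\[
\big|s^l(x,y)-h^l(|x-y|)\big|\le\eta\qquad\text{for all }x,y\in T\text{ and all }l\le L .
\]
\end{theorem}

By \eqref{eq:gamma}, each of the conditions
\[
n\ge Cw(T)^2/\eta^3,\qquad n\ge Cd/\eta^2,\qquad n\ge C\log|T|/\eta^2
\]
is sufficient. On the event in the theorem, the triangle inequality in $L^2$ shows that the sample standard deviation of the normalized activations is within $\eta$ of its infinite-width value, for all distributions on $T$ at once. Some bound on the depth is unavoidable, since a layer maps a given input to zero with probability $2^{-n}$.

\subsection{Qualitative Explanation of the Proof}

Let $M$ be the least integer with $h^M(2)\le\eta$, so that $M\le C/\eta$. During the first $M$ layers, we follow a net of $T$ by chaining, and Lemma~\ref{lem:size} keeps all other points near the net. After that, it suffices to show that the normalized image keeps a diameter of order $\eta$. This remains true while its Gaussian width is a small multiple of $\eta^{3/2}\sqrt n$. Lemma~\ref{lem:size} preserves the width over a long block of layers, up to a constant factor. We then use the gap \eqref{eq:gap} to win back that factor, and the argument can be repeated.

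Replacing $\eta$ by a constant multiple changes $\gamma_\eta$ by at most a constant factor. We may therefore assume that $\eta$ is sufficiently small, and prove the theorem with error $3\eta$.

\subsection{Early Layers: Chaining}

\begin{lemma}\label{lem:early}
There is an absolute $\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, and let $T$ be a set of unit vectors with $\gamma_\eta(T)\le\varepsilon\eta\sqrt n$. With probability at least $1-Ce^{-\varepsilon^2\eta^2n}$, for all $l\le M$ and $x,y\in T$ we have $F_l(x)\neq0$ and $|s^l(x,y)-h^l(|x-y|)|\le\eta$, and in addition
\[
w(\hat F_M(T))\le C\varepsilon\eta^{3/2}\sqrt n .
\]
\end{lemma}

\begin{proof}
Put $\gamma=\varepsilon\eta\sqrt n$. We may assume $\gamma\ge1$. Let $\delta$ be a small absolute constant, chosen before $\varepsilon_0$. By the definition of $\gamma_\eta$, the set $T$ splits into at most $e^H$ pieces of Euclidean diameter at most $\delta\eta$, where
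\[
H=8\gamma^2/(\delta^2\eta)=8\varepsilon^2\eta n/\delta^2\ \ge\ cM .
\]
On each piece $P$, the metric $\rho_\eta$ is the Euclidean metric divided by $\sqrt\eta$. Hence $w(P)\le C\sqrt\eta\,\gamma$. Let $X$ contain one point from each piece.

\emph{One layer.} For unit vectors $x,y$ at distance $s>0$, define
\[
\alpha_1=|f(Wx)|^2-1,\quad \alpha_2=|f(Wy)|^2-1,\quad \alpha_3=\frac{|f(Wx)-f(Wy)|^2}{h(s)^2}-1,\quad \alpha_4=\frac{\alpha_1-\alpha_2}{s}.
\]
Each is an average of $n$ independent centered variables of bounded subexponential norm. When all $|\alpha_i|\le1/10$, identity \eqref{eq:polar} gives the new normalized distance as
\begin{equation}
s'=h(s)\Big(1+\frac{\alpha_3}2-\frac{\alpha_1+\alpha_2}4+O\Big(\sum_i\alpha_i^2\Big)\Big).
\label{eq:step}
\end{equation}
The part of $s'$ that is linear in the $\alpha_i$ is an average of $n$ independent copies of the centered variable
\[
q(x,y)=\frac{\big(f(g\cdot x)-f(g\cdot y)\big)^2}{h(s)}-\frac{h(s)}2\big(f(g\cdot x)^2+f(g\cdot y)^2\big),
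\]
where we set $q(x,x)=0$. Writing $\Delta=|x-x'|+|y-y'|$, we claim that
\begin{equation}
\|q(x,y)-q(x',y')\|_{\psi_1}\le C\Delta .
\label{eq:incr}
\end{equation}
For the second term of $q$ this is immediate. Write the first terms as $A^2/h$ and $A_1^2/h_1$, with $h\ge h_1$. The subgaussian norms of $A$, $A_1$ and $A-A_1$ are at most $Ch$, $Ch_1$ and $C\Delta$, and $h-h_1\le\Delta$. Then \eqref{eq:incr} follows from
\[
\frac{A^2}h-\frac{A_1^2}{h_1}=\frac{(A-A_1)(A+A_1)}h-\frac{A_1^2(h-h_1)}{hh_1}.
\]

\emph{Accumulation of errors.} Suppose that $z_{k+1}=G(z_k)+e_k$, with $G$ nondecreasing and $1$-Lipschitz. Then $z_l-G^l(z_0)$ is a weighted sum of the $e_k$ whose weights lie in $[0,1]$ and are nondecreasing in $k$. Summation by parts gives
\begin{equation}
|z_l-G^l(z_0)|\le2\max_{j\le l}\Big|\sum_{k<j}e_k\Big| .
\label{eq:abel}
\end{equation}

\emph{A rough bound on the net.} Apply \eqref{eq:bern}--\eqref{eq:chi} with $\tau=3H$ to every pair in $X$. The total failure probability is at most $Ce^{-H}$. Outside this event, the partial sums of the $\alpha_i$ over layers are at most $C\varepsilon/\delta$ in absolute value, and their squares sum to at most $C\varepsilon^2\eta/\delta^2$. Take logarithms in \eqref{eq:step} and use \eqref{eq:abel}. For small $\varepsilon_0$, we obtain
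\begin{equation}
s^l(x,y)\le2h^l(|x-y|),\qquad \tfrac34\le|F_l(x)|\le\tfrac32\qquad(x,y\in X,\ l\le M).
\label{eq:rough}
\end{equation}

\emph{The fine bound on the net.} Let $N_l(x,y)$ be the sum of the linear parts in \eqref{eq:step} over the first $l$ layers, stopped when \eqref{eq:rough} first fails for some pair. By \eqref{eq:h},
\[
\sum_{l<M}h^l(|x-x'|)^2\le C\rho_\eta(x,x')^2 .
\]
So \eqref{eq:bern} and \eqref{eq:incr} show that $\max_{l\le M}|N_l(x,y)-N_l(x',y')|$ exceeds $\sqrt\tau\,d_2+\tau d_1$ with probability at most $2e^{-\tau}$, where
\[
d_2=C\big(\rho_\eta(x,x')+\rho_\eta(y,y')\big)/\sqrt n,\qquad d_1=C\Delta/n .
\]
For a process with such increments on a finite index set $I$, generic chaining bounds the oscillation by
\[
C\big(\gamma_2(I,d_2)+\sqrt\tau\diam_{d_2}I+(\tau+\log|I|)\diam_{d_1}I\big)
\]
with probability at least $1-2e^{-\tau}$, for $\tau\ge1$ \citep[Theorem 3.5]{dirksen}. Take $I=X\times X$ and $\tau=\gamma^2$. Since $N_l(x,x)=0$, all $|N_l(x,y)|$ are at most $C\varepsilon\eta+C\varepsilon^2\eta/\delta^2$. The quadratic terms were bounded above. By \eqref{eq:abel}, the error on $X$ is at most $\eta/2$.

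\emph{The remaining points.} Apply Lemma~\ref{lem:size} with $p=c\eta n$ to each piece and each $l\le M$. Except with probability $Me^{H-p}\le Ce^{-H}$, all images of pieces have diameter at most $C(\delta+\varepsilon)\eta$. In particular, all norms are at least $1/2$. Since $h^l$ is $1$-Lipschitz, the error on $T$ is at most $\eta$ when $\delta$ and $\varepsilon_0$ are small.

Finally, apply Lemma~\ref{lem:size} with $p=2H$. Except with probability $e^{-H}$, every $\hat F_M(P)$ has width at most $C\sqrt\eta\,\gamma$. The union of these sets has diameter at most $2\eta$. By Gaussian concentration, its width is at most $C\sqrt\eta\,\gamma+C\eta\sqrt H\le C\varepsilon\eta^{3/2}\sqrt n$.
\end{proof}

\subsection{Later Layers: Small Sets Stay Small}

For the rest of this section, put
\[
\Lambda=\log(1/\eta),\qquad p=\eta^2n/\Lambda^6 .
\]
We assume $p\ge C\Lambda$ with $C$ large, since otherwise the probability bound in Theorem~\ref{thm:uniform} is trivial. Call a set $S$ of unit vectors in $\R^n$ \emph{$\kappa$-small} if
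\[
\diam S\le2\eta,\qquad w(S)\le\omega:=\kappa\eta^{3/2}\sqrt n .
\]
The number $\kappa$ will be a constant, and $\eta$ is taken small in terms of it.

\begin{lemma}\label{lem:hold}
There is an absolute $\kappa_0>0$ with the following property. Let $S$ be $\kappa$-small with $\kappa\le\kappa_0$, and let $\eta^{-2}\le m\le2\Lambda^6\eta^{-2}$. With probability at least $1-Cme^{-cn/m}$, for all $l\le m$:
\begin{enumerate}
\item[(i)] $\diam F_l(S)\le r:=C\omega\sqrt{m/n}$, and all points of $F_l(S)$ have norm in $[1/2,2]$;
\item[(ii)] $w(\hat F_l(S))\le C_0\,\omega$, where $C_0\ge1$ is absolute;
\item[(iii)] $\diam\hat F_l(S)\le3\eta$, and $\diam\hat F_l(S)\le2\eta$ if $l\ge M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Use Lemma~\ref{lem:size} with exponent $cn/m$ at each layer. Since $\eta\sqrt{n/m}\le\omega$, it gives $w(F_l(S))\le C\omega$ and the diameter bound in (i). We have $r\le C\eta^{1/2}\Lambda^3$, which is small. By \eqref{eq:chi}, one fixed point of $S$ keeps its norm in $[3/4,3/2]$. This proves (i) and (ii).

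If $\kappa_0$ is small, (ii) and \eqref{eq:gamma} give $\gamma_\eta(\hat F_j(S))\le\varepsilon_0\eta\sqrt n$. For each $l$, condition on the first $j=\max(l-M,0)$ layers, and apply Lemma~\ref{lem:early} with $\varepsilon=\varepsilon_0$ to $\hat F_j(S)$. This proves (iii).
\end{proof}

\subsection{Later Layers: A Fine Net of the Image}

We need a finite set that represents the image accurately for many further layers. We obtain it by counting activation patterns, as in \citet{haninrolnick}, with the sign flips used by \citet{haninnica}.

\begin{lemma}\label{lem:net}
Let $d=n$ and $C\le m\le n$. Each of the following holds with probability at least $1-e^{-n}$.
\begin{enumerate}
\item[(i)] The image of the unit ball under $F_m$ is covered by $(Cm)^n$ sets of diameter $e^{-\sqrt m}$.
\item[(ii)] The Lipschitz constant of $F_m$ is at most $\exp(C\sqrt m\log m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
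For $\sigma\in\{0,1\}^{nm}$, let $J_\sigma$ be the linear network with masks $\sigma$. Its $nm$ preactivations are linear forms in the input. Call $\sigma$ \emph{realized} if some input makes each form positive where $\sigma$ is $1$ and negative where $\sigma$ is $0$. Unless $\sigma$ switches off a whole layer, these forms are almost surely nonzero. So outside finitely many hyperplanes, $F_m$ agrees locally with $0$ or with a realized $J_\sigma$.

Negating both the incoming and outgoing weights of a neuron changes the sign of its form. It leaves the other forms, the matrix $J_\sigma^\top J_\sigma$ and the law of the weights unchanged. An arrangement of $nm$ hyperplanes in $\R^n$ has at most $(em)^n$ cells. Hence $\sigma$ is realized for at most $(em)^n$ of the $2^{nm}$ choices of signs. Summing over $\sigma$ gives, for every function $\Psi\ge0$,
\begin{equation}
\E\sum_{\sigma\text{ realized}}\Psi(J_\sigma^\top J_\sigma)\le(em)^n\,\E\Psi(J_m^\top J_m).
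\label{eq:cells}
\end{equation}

By comparing volumes, the image of the unit ball under a matrix $J$ is covered by at most $C^n\det(I+e^{2\sqrt m}J^\top J)$ sets of diameter $e^{-\sqrt m}$. Expanding in principal minors and using \eqref{eq:det},
\[
\E\det(I+e^{2\sqrt m}J_m^\top J_m)\le\sum_{j=0}^n\binom nj e^{2j\sqrt m-mj(j-1)/(2n)}\le C^n .
\]
Now \eqref{eq:cells} and Markov's inequality give (i). For (ii), take $q=n/\sqrt m$. A $1/2$-net of the sphere and \eqref{eq:chi} give $\E\|J_m\|^q\le2^q5^ne^{Cq^2m/n}\le C^n$. Apply \eqref{eq:cells} and Markov's inequality again.
\end{proof}

\subsection{Later Layers: Strict Decay of the Gaussian Width}

The next lemma is the quantitative form of Theorem~\ref{thm:slepian}. Its proof borrows two devices from the theory of spin glasses: deleting one variable, and Gaussian integration by parts \citep{spinglass}.

\begin{lemma}\label{lem:decay}
Fix $\kappa\le\kappa_0$ and $Q\ge1$, and let $\eta$ be small in terms of both. Let $X$ be a finite $\kappa$-small set with $\log|X|\le H:=3\Lambda n$, and let $m=\lceil\Lambda^3\eta^{-2}\rceil$. Then
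\[
\P\big(w(F_m(X))>30\,\omega/Q\big)\le e^{-p}.
\]
\end{lemma}

\begin{proof}
In this proof, constants may depend on $\kappa$ and $Q$, and $o(\cdot)$ refers to $\eta\to0$, uniformly in $n$. With $r$ as in Lemma~\ref{lem:hold}, set
\[
\beta=QH/\omega,\qquad \lambda=p/H=\eta^2/(3\Lambda^7),\qquad A=\beta^2r^2/n .
\]
Then $A\le C\Lambda^2m$, and so
\begin{equation}
\lambda A\le C\Lambda^{-2}.
\label{eq:small}
\end{equation}
For $0\le k\le nm$, let $V_k$ be the quantity \eqref{eq:V} for the network whose last $k$ neurons are masked. By Theorem~\ref{thm:slepian}, $\E V_k^p$ and $\E V_k^{2p}$ are nondecreasing in $k$. In the fully masked network, bounding the sum in \eqref{eq:V} by $|X|$ times its largest term gives
\[
\|V_k\|_{2p}\le\|V_{nm}\|_{2p}\le2H+C\beta(\omega+\eta\sqrt p)\le BH
\]
for a constant $B\ge2$. We will show that $\|V_0\|_p\le10H$. This suffices by Markov's inequality, since $\beta\,w(F_m(X))\le\E[V_0\mid F_m]$.

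Suppose instead that $\|V_0\|_p>10H$. We claim that for every $k<nm$,
\begin{equation}
\E V_{k+1}^p\ge\Big(1+\frac{cp\eta^2}{\Lambda^2n}\Big)\E V_k^p .
\label{eq:growth}
\end{equation}
Multiplying these $nm$ inequalities gives $B^p\ge e^{cp\Lambda}$, which is false for small $\eta$. It remains to prove \eqref{eq:growth}.

\emph{Step 1: delete one neuron.} Let neuron $i$ of layer $l$ be the one masked between $k$ and $k+1$. All later layers are masked. We may therefore represent the coefficients with which layer $l$ enters the output as $\zeta g$. Here $g$ is standard Gaussian, $\zeta$ is a product of $m-l$ copies of $\chi$, and the two are independent of each other and of the first $l$ layers.

Write $z_y=F_{l-1}(y)$, and let $o(y)\in\R^{n-1}$ list the outputs of layer $l$ other than $i$. From now on, $V$ and $\av{\cdot}$ refer to the network with neuron $i$ deleted. The function $V^{2p}$ is convex in the coefficient of that neuron, so Jensen's inequality gives $\|V\|_{2p}\le\|V_k\|_{2p}\le BH$.

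Let $\mathcal G$ be the event that:
\begin{itemize}
\item $\zeta$ and all $|z_y|$ lie in $[1/2,2]$;
\item $|z_y-z_{y'}|\le r$ and $|\hat z_y-\hat z_{y'}|\le3\eta$ for all $y,y'\in X$;
\item the rows of $W^l$ other than $i$ form a matrix of norm at most $4$, and $|o(y_0)|\ge1/4$.
\end{itemize}
This event is independent of $g$ and of the row and mask of neuron $i$. By Lemma~\ref{lem:hold}, \eqref{eq:chi} and the standard bound on the norm of a Gaussian matrix, $\P(\mathcal G^c)\le e^{-p\Lambda^2}$. By Cauchy--Schwarz, $\E[V_k^p;\mathcal G^c]\le H^p$.

Put $t(y)=W^l_i\cdot z_y$ and $b=\beta\zeta|g_i|$, and define
\[
R=\big\langle e^{b|t(y)-t(y_0)|}\big\rangle .
\]
Let $V(a,a')$ be the value of $V$ after adding $at_++a't_-$ to $\beta u$. For $|a|,|a'|\le b$ we have $|V(a,a')-V|\le\log R$, where the lower bound uses Jensen's inequality. Both values are at least $H$, so
\begin{equation}
R^{-\lambda}\le\big(V(a,a')/V\big)^q\le R^\lambda\qquad(0\le q\le p).
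\label{eq:ratio}
\end{equation}
On $\mathcal G$, the mean of $R$ over the row $W^l_i$ is at most $2e^{4Ag_i^2}$. Let $\E_i$ and $\P_i$ refer to this row and $g_i$ only. By \eqref{eq:small}, on $\mathcal G$,
\begin{equation}
\E_iR^\lambda\le2,\qquad \P_i(R^\lambda>2)\le\P(g_i^2>10\Lambda)+2^{1-1/\lambda}e^{40A\Lambda}\le\eta^4 .
\label{eq:R}
\end{equation}
Thus $\E V_k^p\le2\E[V^p;\mathcal G]+H^p$, and therefore
\[
\E[V^p;\mathcal G]\ge\tfrac13\E V_k^p\ge(3H)^p .
\]
Let $\tE$ denote expectation under the law with density proportional to $V^{p-1}1_{\mathcal G}$. Log-convexity of moments gives
\begin{equation}
3H\le\E[V^p;\mathcal G]^{1/p}\le\tE V\le\Big(\frac{\E[V^{2p};\mathcal G]}{\E[V^p;\mathcal G]}\Big)^{1/p}\le\frac{B^2H}3 .
\label{eq:tilt}
\end{equation}
Since $V\ge H$, this density has $L^2$ norm at most $2B^p$. For any standard Gaussian variable $Z$, Cauchy--Schwarz gives $\tE e^{Z^2/8}\le4B^p$, and hence $\tE|Z|\le C\sqrt p$.

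\emph{Step 2: competing samples are separated in angle.} Let $v(y)=\beta\zeta(o(y)-o(y_0))$, so that $|v|\le8\beta r$ on $\mathcal G$. In this step $g$ omits coordinate $i$. The entropy of the weights $\pi_y$ is at most $H$, so $V\le2H+g\cdot\av v$. For a unit vector $e$ that does not depend on $g$, integration by parts gives
\begin{equation}
\tE\big[(g\cdot e)\av{v\cdot e}\big]=\tE\Big[\Var_\pi(v\cdot e)+\frac{p-1}V\av{v\cdot e}^2\Big].
\label{eq:ibp}
\end{equation}
Sum this over an orthonormal basis. The last terms total at most $64\lambda An=o(H)$. So by \eqref{eq:tilt},
\begin{equation}
\tE\big\langle|v-\av v|^2\big\rangle\ge H/2 .
\label{eq:spread}
\end{equation}
For the single direction $e=o(y_0)/|o(y_0)|$, equation \eqref{eq:ibp} instead gives
\begin{equation}
\tE\Var_\pi(v\cdot e)\le C\beta r\sqrt p=C\sqrt{\lambda AnH}=o(H).
\label{eq:radial}
\end{equation}

Let $\theta$ be the angle between $z_y$ and $z_{y'}$. On $\mathcal G$, the map $z_y\mapsto o(y)$ is positively homogeneous and $4$-Lipschitz. Hence
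\[
o(y')-o(y)=\big(|z_{y'}|/|z_y|-1\big)\,o(y)+O(\theta).
\]
Also $|o(y)|\le8$ and $o(y)\cdot e\ge1/4-4r\ge1/8$. It follows that
\[
|v(y')-v(y)|\le C\big|(v(y')-v(y))\cdot e\big|+C\beta\theta .
\]
Draw $y,y'$ independently from $\pi$. Then \eqref{eq:spread} and \eqref{eq:radial} give $\tE\av{\theta^2}\ge c_1H/\beta^2$ for a constant $c_1>0$. Pairs with $\theta^2\ge c_1H/(2\beta^2)$ carry at least half of this mean. For these pairs, $\beta^2\theta^2/n\ge1$ when $\eta$ is small. Since $\theta\le C\eta$ on $\mathcal G$, we conclude that
\begin{equation}
\tE\big\langle\theta\min(1,\beta^2\theta^2/n)\big\rangle\ge\frac{cH}{\beta^2\eta}\ge\frac{c\eta^2}\Lambda .
\label{eq:angle}
\end{equation}

\emph{Step 3: the gap.} Apply \eqref{eq:gap} and \eqref{eq:mixed}. The integrand has a fixed sign, so we may keep only the first rectangle and only the event $\mathcal G\cap\{R^\lambda\le2\}$. With \eqref{eq:ratio}, this gives
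\[
\E V_{k+1}^p-\E V_k^p\ge\frac p{16}\E\big[V^{p-1}\mathcal I;\ \mathcal G,\ R^\lambda\le2\big],\qquad
\mathcal I=\int_0^b\!\!\int_{-b}^0\av{t_+}_{a,a'}\av{t_-}_{a,a'}\,da'\,da .
\]
The subscripts indicate that $at_++a't_-$ has been added to $\beta u$. The integrand equals $-\partial_a\partial_{a'}\log\av{e^{at_++a't_-}}$. Put $U=\av{e^{bt_+}-1}$ and $Y_\pm=\av{1-e^{-bt_\pm}}$. Since $t_+t_-=0$ and $Y_+\le\min(U,1)$,
\[
\mathcal I=\log\frac{1+U-Y_-}{(1+U)(1-Y_-)}\ge\log\Big(1+\frac{UY_-}{1+U}\Big)\ge\frac{Y_+Y_-}3 .
\]

Fix $y,y'$ with angle $\theta$. The conditions $t(y)>0>t(y')$ confine the projection of $W^l_i$ onto the plane of $z_y,z_{y'}$ to a wedge of angle $\theta$. With probability at least $c\theta$, this projection lies in the middle third of the wedge and has length at least $n^{-1/2}$, and also $|g_i|\ge1$. In that case $bt_+(y)$ and $bt_-(y')$ are both at least $c\beta\theta/\sqrt n$. So on $\mathcal G$,
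\[
\E_i[Y_+Y_-]\ge c\big\langle\theta\min(1,\beta^2\theta^2/n)\big\rangle .
\]
By \eqref{eq:R}, the restriction $R^\lambda\le2$ removes at most $\eta^4$ from this mean. That is negligible compared with \eqref{eq:angle}. Therefore
\[
\E V_{k+1}^p-\E V_k^p\ge\frac{cp\eta^2}\Lambda\,\E[V^{p-1};\mathcal G]
=\frac{cp\eta^2}\Lambda\,\frac{\E[V^p;\mathcal G]}{\tE V}\ge\frac{cp\eta^2}{\Lambda H}\,\E V_k^p .
\]
This is \eqref{eq:growth}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:uniform}}

Set $\kappa=\kappa_0/C_0$, $m_1=\lceil\Lambda^6\eta^{-2}\rceil$ and $m_2=\lceil\Lambda^3\eta^{-2}\rceil$. By Lemma~\ref{lem:early} with a small constant $\varepsilon$, except with probability $Ce^{-c\eta^2n}$, the error is at most $\eta$ through layer $M$ and $\hat F_M(T)$ is $\kappa$-small. We show that a $\kappa$-small set $S$ is again $\kappa$-small after $m_1+m_2$ layers and normalization.

Apply Lemma~\ref{lem:hold} to all these layers. The normalized diameter never exceeds $3\eta$, and it ends at most $2\eta$. The set $S'=\hat F_{m_1}(S)$ is $\kappa_0$-small. By Lemma~\ref{lem:net}(i), it has a $2e^{-\sqrt{m_1}}$-net $X\subset S'$ with
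\[
\log|X|\le n\log(Cm_1)\le3\Lambda n .
\]
This net depends only on the first $m_1$ layers. Let $F'$ denote the next $m_2$ layers. Lemma~\ref{lem:decay} with $Q=200C_0$, together with Lemma~\ref{lem:net}(ii), gives
\[
w(F'(S'))\le\frac{30C_0\,\omega}{Q}+2\sqrt n\,\exp\big(C\sqrt{m_2}\log m_2-\sqrt{m_1}\big)\le\frac\omega4 .
\]
The last step holds because the exponent is at most $-\Lambda^3/(2\eta)$. By Lemma~\ref{lem:hold}(i), all points of $F'(S')$ have norm at least $1/4$. The normalized image therefore has width at most $\omega$, as required.

Given the past, one such cycle fails with probability at most $Cm_1e^{-cp}$. Since $p\ge C\Lambda$, this is at most $Ce^{-cp}$ after decreasing $c$. At most $L$ cycles are needed. If none fails, then $s^l(x,y)\le3\eta$ and $h^l(|x-y|)\le\eta$ for all $x,y\in T$ and $M\le l\le L$. The error is thus at most $3\eta$ in every layer. \qed

\section{The Cubic Dependence on Accuracy Is Necessary}

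At infinite width, a set of diameter about $\eta$ is almost undistorted for $c/\eta$ layers. At finite width, \eqref{eq:det} shows that these layers can preserve only about $\eta n$ dimensions. This difference makes Theorem~\ref{thm:uniform} sharp.

\begin{theorem}\label{thm:lower}
Consider the network \eqref{eq:net}. For every $\eta\le c$ and every $n$, there are an input dimension $d$ and a set $T$ of unit vectors with $w(T)^2\le C\eta^3n$ for which the following holds. With probability at least $1-Ce^{-c\eta n}$, there are $x,y\in T$ and $L\le1/\eta$ with $|s^L(x,y)-h^L(|x-y|)|>\eta$.
\end{theorem}

\begin{proof}
We may assume that $\eta n$ is large. Let $\varepsilon$ be a small constant, and take $\eta$ small in terms of it. Put
\[
r=2\eta,\qquad L=\lfloor\varepsilon/\eta\rfloor,\qquad k=\lceil40n/L\rceil .
\]
Let $x$ be a unit vector orthogonal to a subspace $E$ of dimension $k$. Let $T$ consist of the normalizations of $x+v$, for $v\in E$ with $|v|\le r$. Then $w(T)^2\le r^2k\le C\eta^3n/\varepsilon$.

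Let $J_l$ now denote the Jacobian of $F_l$ at $x$. The sign of $W_i\cdot F_l(x)$ is independent of $W_iW_i^\top$, so $J_l^\top J_l$ evolves as in the masked network until $F_l(x)$ vanishes. By \eqref{eq:det}, the expected Gram determinant of $J_L$ on $E$ is at most $e^{-10k}$. With probability at least $1-e^{-k}$, some unit vector of $E$ is therefore mapped to a vector of length at most $e^{-9/2}$.

Since $kL/n$ is bounded, \eqref{eq:chi} and a $1/2$-net bound the norm of $J_L$ on $E$ by an absolute constant, except with probability $Ce^{-k}$. On these events, a fixed net of $e^{C_1k}$ unit vectors in $E$ contains a vector $v$ with $|J_Lv|\le1/40$. Here $C_1$ is absolute.

We next show that the linear approximation is accurate on the whole net. Fix $v$ in the net, and put
\[
y=x+rv,\qquad \Delta^l=F_l(y)-F_l(x),\qquad e^l=\Delta^l-rJ_lv .
\]
Let $W$ be the next weight matrix and $D$ its activation pattern at $x$. Let $\mathcal F$ be the set of neurons in that layer whose states at $x$ and $y$ differ. The vector $e^{l+1}-DWe^l$ is supported on $\mathcal F$, and its $i$th entry is at most $|W_i\cdot\Delta^l|$ in absolute value. Hence
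\begin{equation}
|e^{l+1}|^2\le\chi_l^2|e^l|^2+2Z_l\big(|e^l|^2+|\Delta^l|^2\big),\qquad
Z_l=\sum_{i\in\mathcal F}\big[(W_i\cdot\hat e^l)^2+(W_i\cdot\hat\Delta^l)^2\big].
\label{eq:lin}
\end{equation}
Here the $\chi_l=|DW\hat e^l|$ are independent copies of $\chi$, and a zero vector is assigned a fixed direction.

Use \eqref{eq:chi} with $\tau=(C_1+1)k$. There is an absolute constant $A\ge1$ such that, except with probability $Ce^{-\tau}$, all products of consecutive $\chi_l$ are at most $A$, all $|J_lv|\le A$, and all $|F_l(x)|\ge1/A$.

Stop at the first layer where $|e^l|>r/100$ or one of the last two bounds fails. Before that layer, $|\Delta^l|\le2Ar$, and the angle $\theta$ between $F_l(x)$ and $F_l(y)$ is at most $Cr$. The event $i\in\mathcal F$ has probability $\theta/\pi$, and it restricts only the direction of a planar projection of $W_i$. Conditionally on it, the marginals of $\sqrt n\,W_i$ still have bounded subgaussian norm. So the conditional mean of $e^{cnZ_l}$ is at most $(1+Cr)^n$. Except with probability $e^{-\tau}$, the stopped sum satisfies
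\[
\sum_lZ_l\le C(rL+\tau/n)\le C(\varepsilon+\eta/\varepsilon).
\]
Iterating \eqref{eq:lin} now gives $|e^l|^2\le CA^4r^2(\varepsilon+\eta/\varepsilon)$, up to and including the stopping layer. For small $\varepsilon$ and $\eta$ this is below $(r/100)^2$, so no stop occurs. A union bound gives $|e^L|\le r/100$ on the whole net, except with probability $Ce^{-k}$.

For the contracted direction $v$, we obtain $|\Delta^L|\le r/40+r/100$. By \eqref{eq:chi}, $|F_L(x)|\ge1/2$ except with probability $Ce^{-cn/L}$. Hence $s^L(x,\hat y)\le r/5$. On the other hand, \eqref{eq:h} gives $h(s)\ge s(1-Cs)$, so $h^L(|x-\hat y|)\ge4r/5$ for small $\varepsilon$. The difference is at least $3r/5>\eta$.
\end{proof}

\section{Discussion}

Sample variance decay is one instance of a stochastic ordering that holds at every width. Under a sign-symmetric initialization, ReLU has the same effect as a random mask on each sample separately, and it makes different samples more dependent. The proof changes one neuron at a time, like the proof of the contraction principle of \citet{ledoux}. That principle treats ReLU as an arbitrary $1$-Lipschitz function, and at Kaiming scale it loses a factor $\sqrt2$ per layer. Using the symmetry of the incoming weights as well removes this loss.

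Because nothing is lost, the infinite-width formalism of \citet{poole} can be justified uniformly over a set of inputs, with a width that grows only logarithmically with the depth. The optimal worst-case order $w(T)^2/\eta^3$ is the same one that \citet{tess} found for a different problem, the approximation of distances by random hyperplane tessellations.

Our results have several limits. Theorem~\ref{thm:slepian} concerns a scalar output and does not cover the shared weights of convolutional layers. Theorem~\ref{thm:uniform} controls the directions of the activations and not their norms. Its error is additive, so it does not replace the finer estimates that \citet{buchanan} and \citet{matzberger} obtain at larger widths. We have not optimized the power of the logarithm in its failure probability. Finally, all our results concern initialization, and they leave open why removing the decay sped up training in the experiments of \citet{luther}.

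\begin{thebibliography}{99}
\small

\bibitem[Bartlett et~al.(2021)]{bartlett}
P.~Bartlett, S.~Bubeck, and Y.~Cherapanamjeri. Adversarial examples in multi-layer random ReLU networks. \emph{NeurIPS}, 2021.

\bibitem[Buchanan et~al.(2021)]{buchanan}
S.~Buchanan, D.~Gilboa, and J.~Wright. Deep networks and the multiple manifold problem. \emph{ICLR}, 2021.

\bibitem[Cho and Saul(2009)]{cho}
Y.~Cho and L.~Saul. Kernel methods for deep learning. \emph{NeurIPS}, 2009.

\bibitem[Daniely et~al.(2016)]{daniely}
A.~Daniely, R.~Frostig, and Y.~Singer. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. \emph{NeurIPS}, 2016.

\bibitem[De~Palma et~al.(2021)]{depalma}
G.~De~Palma, B.~Kiani, and S.~Lloyd. Adversarial robustness guarantees for random deep neural networks. \emph{ICML}, 2021.

\bibitem[Dirksen(2015)]{dirksen}
S.~Dirksen. Tail bounds via generic chaining. \emph{Electronic Journal of Probability}, 20, 2015.

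\bibitem[Dirksen et~al.(2022a)]{separation}
S.~Dirksen, M.~Genzel, L.~Jacques, and A.~Stollenwerk. The separation capacity of random neural networks. \emph{JMLR}, 23, 2022.

\bibitem[Dirksen et~al.(2022b)]{tess}
S.~Dirksen, S.~Mendelson, and A.~Stollenwerk. Sharp estimates on random hyperplane tessellations. \emph{SIAM Journal on Mathematics of Data Science}, 4, 2022.

\bibitem[Francazi et~al.(2024)]{francazi}
E.~Francazi, A.~Lucchi, and M.~Baity-Jesi. Initial guessing bias: How untrained networks favor some classes. \emph{ICML}, 2024.

\bibitem[Giryes et~al.(2016)]{giryes}
R.~Giryes, G.~Sapiro, and A.~Bronstein. Deep neural networks with random Gaussian weights: A universal classification strategy? \emph{IEEE Transactions on Signal Processing}, 64, 2016.

\bibitem[Hanin and Nica(2020)]{haninnica}
B.~Hanin and M.~Nica. Products of many large random matrices and gradients in deep neural networks. \emph{Communications in Mathematical Physics}, 376, 2020.

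\bibitem[Hanin and Rolnick(2019)]{haninrolnick}
B.~Hanin and D.~Rolnick. Deep ReLU networks have surprisingly few activation patterns. \emph{NeurIPS}, 2019.

\bibitem[He et~al.(2015)]{he}
K.~He, X.~Zhang, S.~Ren, and J.~Sun. Delving deep into rectifiers: Surpassing human-level performance on ImageNet classification. \emph{ICCV}, 2015.

\bibitem[Jakub and Nica(2023)]{jakub}
C.~Jakub and M.~Nica. Depth degeneracy in neural networks: Vanishing angles in fully connected ReLU networks on initialization. arXiv:2302.09712, 2023.

\bibitem[Ledoux and Talagrand(1991)]{ledoux}
M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Lorentz(1953)]{lorentz}
G.~G. Lorentz. An inequality for rearrangements. \emph{American Mathematical Monthly}, 60, 1953.

\bibitem[Luther and Seung(2019)]{luther}
K.~Luther and H.~S. Seung. Sample variance decay in randomly initialized ReLU networks. arXiv:1902.04942, 2019.

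\bibitem[Matzberger and Prochno(2026)]{matzberger}
S.~Matzberger and J.~Prochno. The information cost of depth in random ReLU networks. arXiv:2612.30696, 2026.

\bibitem[Mingard et~al.(2019)]{mingard}
C.~Mingard, J.~Skalse, G.~Valle-P\'erez, D.~Mart\'inez-Rubio, V.~Mikulik, and A.~Louis. Neural networks are a priori biased towards Boolean functions with low entropy. arXiv:1909.11522, 2019.

\bibitem[M\"uller and Stoyan(2002)]{muller}
A.~M\"uller and D.~Stoyan. \emph{Comparison Methods for Stochastic Models and Risks}. Wiley, 2002.

\bibitem[Poole et~al.(2016)]{poole}
B.~Poole, S.~Lahiri, M.~Raghu, J.~Sohl-Dickstein, and S.~Ganguli. Exponential expressivity in deep neural networks through transient chaos. \emph{NeurIPS}, 2016.

\bibitem[Talagrand(2011)]{spinglass}
M.~Talagrand. \emph{Mean Field Models for Spin Glasses, Volume I}. Springer, 2011.

\bibitem[Talagrand(2014)]{talagrand}
M.~Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}. Springer, 2014.

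\bibitem[Vershynin(2018)]{vershynin}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
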